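\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Eun}{\mathcal{E}^{\mathrm{un}}}
\newcommand{\Ept}{\mathcal{E}^{\mathrm{pt}}}

\title{On the price of learning in misspecified\\ strongly convex optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of $f(x,\theta^*)$ when the parameter $\theta^*$ has to be learnt at the same time by minimizing a function $g$. Both problems are smooth and strongly convex. Ahmadi and Shanbhag bounded the error of a joint gradient scheme after $K$ steps by $K$ times a geometric term. We ask how much of this loss is forced on every deterministic first-order method, and we determine the minimax error up to factors independent of $K$. Let $\rho_f$ and $\rho_g=\rho_f^\alpha$ be the optimal linear rates of the two problems taken separately. In the first part, $\nabla_x f(x,\theta)$ is Lipschitz in $\theta$ uniformly in $x$. The minimax error is then of order $K\rho_f^K$ if $\alpha=1$, and $\max(\rho_f,\rho_g)^K$ otherwise. In the second part, the Lipschitz bound is imposed only at the solution, as in the original analysis. The minimax error is then of order $\rho_g^K$ if $\alpha<1$, of order $\sqrt K e^{\lambda\sqrt K}\rho_f^K$ if $\alpha=1$, and of order $K^{\ln C/\ln\alpha}\rho_f^K$ if $\alpha>1$. Here $C\in(1,2)$ is an explicit function of the condition number of $f$, and $\lambda^2=2\ln C\,\ln(1/\rho_f)$. Thus learning costs an unbounded factor even when it is much the easier of the two problems. These three rates are attained by restarting an optimal method in blocks whose lengths are, respectively, constant, linearly growing and geometrically growing.
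\end{abstract}

\section{Introduction}
For a fully specified $L$-smooth and $\mu$-strongly convex function in high dimension, the worst-case distance to the minimizer after $K$ gradient evaluations is known exactly. It is of order $(1-\sqrt{\mu/L})^K$, and it is attained by the information-theoretic exact method (ITEM)~\cite{DT,TD}. In many applications, however, the objective contains a parameter that is itself the output of a long computation. The following example is used in~\cite{AS}.

\medskip
\noindent{\bf Dispatch with estimated costs:} An operator chooses generation levels $x_i$ at a total cost $\sum_i(\theta_{i1}x_i^2+\theta_{i2}x_i)$. The coefficients $\theta$ solve a large least-squares problem built from past observations. The operator may start optimizing with the current estimate and refresh it while the regression is still running.

\medskip
In general, the goal is the solution $x^*$ of the misspecified problem
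\begin{align}
\tag{$\mathcal C(\theta^*)$} \min_x\ f(x,\theta^*),
\end{align}
in which $\theta^*$ is the solution of the learning problem
\begin{align}
\tag{$\mathcal L$} \min_\theta\ g(\theta).
\end{align}
Ahmadi and Shanbhag~\cite[Section~2.1.1]{AS} analyzed the scheme that takes one gradient step in each problem per iteration. For smooth strongly convex problems they obtained an error of $\mathcal O(K\bar q^K)$, where $\bar q$ is the larger of the two contraction factors. They attributed the factor $K$ to learning, noted that it did not show in their experiments, and asked how learning would affect accelerated methods. Their only assumption linking the two problems is that $\nabla_xf(x^*,\cdot)$ is Lipschitz.

That bound concerns a single scheme. We ask instead what learning costs the \emph{best possible} scheme. The factor $K$ is the answer in just one case, namely when the two problems are equally well conditioned and the Lipschitz bound holds at every $x$. Under the assumption of~\cite{AS}, the cost can exceed every power of $K$.

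\subsection{Related avenues}
\paragraph{A sequential approach:} One may spend $K_g$ steps on learning and then $K_f$ steps on optimization. Applied to each problem separately, the lower bound of~\cite{DT} forces an error of order at least $\max(\rho_f^{K_f},\rho_g^{K_g})$, where $\rho_f$ and $\rho_g$ are the two optimal linear rates. If $K_f+K_g=K$, this is exponentially worse than the rates obtained below for $K$ simultaneous steps.

\paragraph{Joint schemes:} Simultaneous methods have been developed for stochastic problems~\cite{JS}, conic programs~\cite{AAS} and saddle point problems~\cite{AY}, and they have been derived from regret bounds in~\cite{HK}. These papers prove upper bounds. We know of no earlier lower bound for the smooth strongly convex case beyond those inherited from the two problems separately. Holding the parameter fixed during an accelerated inner loop, as we do in Section~\ref{sec:pt}, is a device used in~\cite{AAS}. A version without warm starts is described in~\cite{HK}. Geometrically growing restart schedules are familiar from another context~\cite{RA}.

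\paragraph{Inexact gradient methods:} Under a uniform Lipschitz bound, a wrong parameter produces a small gradient error. Schmidt, Le Roux and Bach~\cite{SLB} bounded the effect of such errors on Nesterov's method, with the rate $\sqrt{\rho_f}$ for distances. Lemma~\ref{lem:item} is a bound of the same kind with the optimal rate $\rho_f$. Devolder, Glineur and Nesterov~\cite{DGN} showed that fast methods must accumulate errors under their inexact oracle. Our lower bounds concern a different model, in which the oracles are exact and the method chooses the parameter.

\paragraph{Exact oracle complexity:} The closest work in technique is that of Drori and Taylor~\cite{DT,TD}. We use their method, its potential function, and a generalization of their hard functions. The rate $\rho_f$ was first attained in~\cite{VFL}, and a proximal version of ITEM was found recently in~\cite{UTDT}. Our main new ingredient is an adversary that runs many hard functions at once along a single chain of directions. It charges the method the sharp start-up cost of ITEM for adopting a new parameter, however the method interleaves old and new parameters.

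\subsection{Contributions and outline}
Let $f(\cdot,\theta)$ be $L_f$-smooth and $\mu_f$-strongly convex, and let $g$ be $L_g$-smooth and $\mu_g$-strongly convex. Define
\begin{align}\label{eq:constants}
\rho_f\triangleq1-\sqrt{\frac{\mu_f}{L_f}},\qquad
\rho_g\triangleq1-\sqrt{\frac{\mu_g}{L_g}},\qquad
\alpha\triangleq\frac{\ln\rho_g}{\ln\rho_f},\qquad
\lambda\triangleq\sqrt{2\ln C\,\ln(1/\rho_f)}.
\end{align}
The constant $C\in(1,2)$ is defined in Lemma~\ref{lem:C}: the worst-case contraction of $k$ steps of ITEM on $f(\cdot,\theta)$ is asymptotic to $C\rho_f^k$. Table~\ref{tab} collects the results.

\medskip
\noindent{\bf (i) Uniform coupling (Section~\ref{sec:un}):} Suppose that $\nabla_xf(x,\cdot)$ has a prescribed Lipschitz constant at every $x$. Then it is optimal to run ITEM on both problems and always use the latest parameter. The factor $K$ is unavoidable when $\alpha=1$, even if $\theta$ enters $f$ only through a known multiple of $\theta^Tx$ (Theorem~\ref{thm:un}).

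\medskip
\noindent{\bf (ii) Pointwise coupling (Section~\ref{sec:pt}):} Suppose that the Lipschitz constant is prescribed only at $x^*$. Our main result, Theorem~\ref{thm:pt}, gives the minimax error in all three regimes. An optimal scheme refreshes the parameter $\Theta(K)$, $\Theta(\sqrt K)$ or $\Theta(\ln K)$ times, according as $\alpha<1$, $\alpha=1$ or $\alpha>1$.

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|}
\hline
 & $\theta^*$ known & Uniform coupling & Pointwise coupling\\ \hline
Slower learning ($\alpha<1$) & $\rho_f^K$ & $\rho_g^K$ & $\rho_g^K$\\ \hline
Equal rates ($\alpha=1$) & $\rho_f^K$ & $K\rho_f^K$ & $\sqrt K\,e^{\lambda\sqrt K}\rho_f^K$\\ \hline
Faster learning ($\alpha>1$) & $\rho_f^K$ & $\rho_f^K$ & $K^{\ln C/\ln\alpha}\rho_f^K$\\ \hline
\end{tabular}
\caption{Minimax distance to $x^*$ after $K$ rounds, up to factors independent of $K$}
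\label{tab}
\end{table}

\section{Misspecified problems with uniform coupling}\label{sec:un}
We first fix the model for both parts of the paper. Write $\F_{\mu,L}$ for the class of $\mu$-strongly convex functions on $\R^N$ with $L$-Lipschitz gradient, and $\Pi_U$ for the Euclidean projection onto $U$. The constants $0<\mu_f<L_f$, $0<\mu_g<L_g$ and $G,R_x,R_\theta>0$ are fixed and known. Both starting points are placed at the origin. Constraints are discussed at the end of Section~\ref{sec:pt}.

\begin{assumption}\label{as:basic}
We have $g\in\F_{\mu_g,L_g}$, and $f(\cdot,\theta)\in\F_{\mu_f,L_f}$ for every $\theta\in\R^N$. Moreover, $\|\theta^*\|\le R_\theta$ and $\|x^*\|\le R_x$.
\end{assumption}

\begin{assumption}[{\bf Uniform coupling}]\label{as:un}
For every $x$, the map $\theta\mapsto\nabla_xf(x,\theta)$ is $G$-Lipschitz.
\end{assumption}

\begin{assumption}[{\bf Pointwise coupling}]\label{as:pt}
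The map $\theta\mapsto\nabla_xf(x^*,\theta)$ is $G$-Lipschitz.
\end{assumption}

In~\cite{AS}, Assumption~\ref{as:pt} is used for strongly convex objectives, and Assumption~\ref{as:un} for merely convex ones.

\begin{definition}[{\bf Minimax error}]
In round $k=1,\dots,K$, a joint method selects points $x_k,\theta_k,\vartheta_k\in\R^N$ as deterministic functions of $N$, $K$ and the answers of earlier rounds. It then receives
\[
f(x_k,\theta_k),\qquad \nabla_xf(x_k,\theta_k),\qquad g(\vartheta_k),\qquad \nabla g(\vartheta_k).
\]
After round $K$ it returns a point $\hat x$. We denote by $\Eun_K$ the infimum over joint methods of the supremum of $\|\hat x-x^*\|$ over all $N$ and all pairs $(f,g)$ satisfying Assumptions~\ref{as:basic} and~\ref{as:un}. We define $\Ept_K$ in the same way, with Assumption~\ref{as:pt} in place of Assumption~\ref{as:un}.
\end{definition}

Clearly $\Eun_K\le\Ept_K$. We write $A_K\asymp A'_K$ when the ratio of the two sides stays between positive constants independent of $K\ge1$.

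\subsection{An accelerated joint scheme}
For $q\in(0,1)$, put $s\triangleq\sqrt q$ and $\rho\triangleq1-s$. Starting from $B_0=0$, define
\[
M_k\triangleq\sqrt{q+B_k^2},\qquad D_k\triangleq\sqrt{1+B_k^2},\qquad B_{k+1}\triangleq\frac{M_k+sD_k}{1-q}.
\]
In the notation of~\cite{TD}, $B_k^2=qA_k$. From $D_k^2-M_k^2=1-q$ and $M_k^2-qD_k^2=(1-q)B_k^2$ we obtain
\begin{align}\label{eq:id}
D_{k+1}=\frac{D_k+sM_k}{1-q}=D_k+sB_{k+1},\qquad B_k^2=(M_k-sD_k)B_{k+1}.
\end{align}
Our lemmas hold for every $q$. In applications, $q=\mu_f/L_f$ and $\rho=\rho_f$, unless the function concerned is $g$.

\begin{lemma}[{\bf The restart constant}]\label{lem:C}
The sequence $\rho^kB_k$ increases and the sequence $\rho^kD_k$ decreases to a common limit, denoted by $1/C$. We have $1<C<2$, and $C\to2$ as $q\to0$.
\end{lemma}
\begin{proof}
Since $B_k<M_k<D_k$ and $(1+s)/(1-q)=1/\rho$, we have $\rho B_{k+1}>B_k$ and $\rho D_{k+1}<D_k$. The limits agree because $D_k-B_k\le1$, and they lie strictly between $B_0=0$ and $D_0=1$. Telescoping the identity $\rho(B_{k+1}+D_{k+1})=M_k+D_k$ gives
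\[
\frac2C=1+\sum_{k\ge0}\rho^k(M_k-B_k)>1.
\]
Finally, $B_k\ge ks$, so $M_k-B_k\le s/(2k)$ for $k\ge1$. The sum is therefore at most $s+\frac s2\ln\frac1s$, which tends to zero with $q$.
\end{proof}

We state the method of~\cite{TD} with an error $r_k$ in the $k$th gradient.

\begin{algorithm}[{\bf ITEM with gradient errors}]\label{alg:item}
Given $h\in\F_{\mu,L}$, $q=\mu/L$ and $z_0=p_0$, set for $k\ge0$
\begin{align*}
y_{k+1}&:=\frac{2sD_kz_k+(M_k-sD_k)p_k}{M_k+sD_k}, &
d_{k+1}&:=\nabla h(y_{k+1})+r_{k+1},\\
z_{k+1}&:=\frac{D_kz_k+sB_{k+1}(y_{k+1}-d_{k+1}/\mu)}{D_{k+1}}, &
p_{k+1}&:=y_{k+1}-d_{k+1}/L.
\end{align*}
\end{algorithm}

Without errors, the next lemma is the distance bound of~\cite[Theorem~3]{TD}.

\begin{lemma}\label{lem:item}
Let $z^*$ minimize $h$. The iterates of Algorithm~\ref{alg:item} satisfy
\[
\|z_k-z^*\|\le\frac{\|z_0-z^*\|}{D_k}+\frac2{\sqrt{\mu L}}\sum_{i=1}^k\rho^{k-i}\|r_i\|,
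\qquad\text{where}\quad \frac1{D_k}\le\min(1,C\rho^k).
\]
\end{lemma}
\begin{proof}
By scaling and translation, take $L=1$, $z^*=0$ and $h(0)=0$. Let $m=q/(1-q)$ and define
\[
\bar p(y)=y-\nabla h(y),\qquad v(y)=\nabla h(y)-m\bar p(y),\qquad
\psi(y)=h(y)-\tfrac12\|\nabla h(y)\|^2-\tfrac m2\|\bar p(y)\|^2.
\]
Every $h\in\F_{q,1}$ satisfies the interpolation inequality~\cite[Theorem~4]{THG}
\[
h(y')\ge h(y)+\nabla h(y)^T(y'-y)+\tfrac12\|\nabla h(y')-\nabla h(y)\|^2+\tfrac m2\|\bar p(y')-\bar p(y)\|^2.
\]
This rearranges to $\psi(y')\ge\psi(y)+v(y)^T(\bar p(y')-\bar p(y))$. Taking either point to be $0$ gives $0\le\psi(y)\le v(y)^T\bar p(y)$.

For $k\ge1$, put $\psi_k=\psi(y_k)$ and $\bar p_k=\bar p(y_k)=p_k+r_k$. Also put $\psi_0=0$, $r_0=0$ and $\bar p_0=p_0$. Define
\[
H_k=\|D_kz_k\|^2+B_k^2\psi_k/m.
\]
Fix $k\ge0$, and let $v=v(y_{k+1})$ and $V=sB_{k+1}v/m$. Then $\bar p_{k+1}=(1-q)(y_{k+1}-v)$ and $y_{k+1}-\nabla h(y_{k+1})/q=-v/m$. By~\eqref{eq:id},
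\begin{align*}
B_{k+1}^2\bar p_{k+1}-B_k^2\bar p_k&=2sB_{k+1}D_kz_k-(1-q)B_{k+1}^2v-B_k^2r_k,\\
D_{k+1}z_{k+1}&=D_kz_k-V-B_{k+1}r_{k+1}/s.
\end{align*}
Add the inequalities $\psi_{k+1}\le v^T\bar p_{k+1}$ and $\psi_{k+1}-\psi_k\le v^T(\bar p_{k+1}-\bar p_k)$ with weights $B_{k+1}^2-B_k^2$ and $B_k^2$. (The second is not needed for $k=0$.) Using the first identity above and $B_k\le B_{k+1}$, we get
\[
\frac{B_{k+1}^2\psi_{k+1}-B_k^2\psi_k}{m}\le2V^TD_kz_k-\|V\|^2+\frac{B_k}s\|V\|\|r_k\|.
\]
Hence $\hat H\triangleq\|D_kz_k-V\|^2+B_{k+1}^2\psi_{k+1}/m$ satisfies $\hat H-H_k\le B_k\|V\|\|r_k\|/s$. Since $\|V\|\le\hat H^{1/2}+H_k^{1/2}$, it follows that $\hat H^{1/2}\le H_k^{1/2}+B_k\|r_k\|/s$. The second identity gives $H_{k+1}^{1/2}\le\hat H^{1/2}+B_{k+1}\|r_{k+1}\|/s$. Summing over the iterations yields
\[
D_k\|z_k\|\le H_k^{1/2}\le\|z_0\|+\frac2s\sum_{i=1}^kB_i\|r_i\|.
\]
By Lemma~\ref{lem:C}, $1/D_k\le C\rho^k$ and $B_i/D_k\le\rho^{k-i}$.
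\end{proof}

Both of our schemes learn by running ITEM on $g$ from the origin with exact gradients. Let $\hat\theta_k$ be its iterate $z_k$, which is available after round $k$. Lemmas~\ref{lem:C} and~\ref{lem:item} give
\begin{align}\label{eq:learn}
\|\hat\theta_k-\theta^*\|\le2R_\theta\rho_g^k.
\end{align}

\begin{algorithm}[{\bf A joint accelerated scheme}]\label{alg:joint}
Alongside the learning process, run Algorithm~\ref{alg:item} from $z_0=0$ with $(\mu,L)=(\mu_f,L_f)$ and $d_k=\nabla_xf(y_k,\hat\theta_{k-1})$. Return $\hat x=z_K$.
\end{algorithm}

\subsection{A matching lower bound}\label{sec:chain}
The next lemma generalizes the hard functions of~\cite[Theorem~4]{DT}, which correspond to $a=q\xi$ and an index set without gaps. Allowing $a\ne q\xi$ lets us prescribe a nonzero gradient at $\xi$. Allowing gaps lets a function stay idle while other functions are queried.

\begin{lemma}[{\bf Chain functions}]\label{lem:chain}
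Let $e_1,\dots,e_n\in\R^N$ be orthonormal, let $\xi=\sum_l\xi_le_l$ and $a=\sum_la_le_l$, and put $c=a+(1-q)\xi=\sum_lc_le_l$. Let $I\subseteq\{1,\dots,n\}$, and let $\gamma_i\ge\max(a_i,0)$ for $i\in I$. Set $\gamma_{n+1}=c_{n+1}=0$, and suppose that any two consecutive elements $i<j$ of $I\cup\{n+1\}$ satisfy
\begin{align}\label{eq:chain}
\sum_{i<l<j}a_lc_l+\gamma_jc_j\le(\gamma_i-a_i)(c_i-\gamma_i).
\end{align}
Let $U$ be the convex hull of $u_{n+1}=a$ and the points $u_i=\sum_{l<i}a_le_l+\gamma_ie_i$, $i\in I$. Define
\[
h(x)\triangleq\frac q2\|x\|^2+\max_{u\in U}\left\{\frac{u^Tc-\frac12\|u\|^2}{1-q}-u^Tx\right\}.
\]
\begin{enumerate}
\item[(a)] We have $h\in\F_{q,1}$ and $\nabla h(x)=qx-\Pi_U(c-(1-q)x)$. In particular, $\nabla h(\xi)=q\xi-a$.
\item[(b)] If $k\in I$ and $x$ is orthogonal to $e_k,\dots,e_n$, then $h(x)$ and $\nabla h(x)$ are determined by $x$, by $I\cap\{1,\dots,k\}$, and by those $e_l,\xi_l,a_l,\gamma_l$ with $l\le k$.
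\end{enumerate}
\end{lemma}
\begin{proof}
(a) The maximum is a convex function of $x$, and it is attained only at $\Pi_U(c-(1-q)x)$. Its gradient is the negative of this point, so it is $(1-q)$-Lipschitz. For $x=\xi$ the maximizer is $\Pi_U(a)=a$.

(b) Let $y=c-(1-q)x$, and let $p$ be the projection of $y$ onto $\mathrm{conv}\{u_i:i\in I,\ i\le k\}$. Both $p$ and $p^Tc$ are determined by the listed data, so it suffices to prove that $p=\Pi_U(y)$.

For $j>k$ in $I\cup\{n+1\}$, put $S_j=\sum_{k<l<j}a_lc_l+\gamma_jc_j$. If $j'$ is the successor of $j$, then~\eqref{eq:chain} gives
\[
S_{j'}-S_j\le-(\gamma_j-a_j)c_j+(\gamma_j-a_j)(c_j-\gamma_j)\le0.
\]
Applying~\eqref{eq:chain} to $k$ and its successor, we conclude that $S_j\le(\gamma_k-a_k)(c_k-\gamma_k)$ for all such $j$. Now $y^Te_l=c_l$ for $l\ge k$, while $p^Te_l=0$ for $l>k$ and $p^Te_k\le\gamma_k$. Therefore
\[
(y-p)^T(u_j-u_k)=-(\gamma_k-a_k)(c_k-p^Te_k)+S_j\le0.
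\]
It follows that $(y-p)^T(u_j-p)\le(y-p)^T(u_k-p)\le0$. The inequality $(y-p)^T(u_i-p)\le0$ also holds for $i\le k$, by the definition of $p$. Hence $p=\Pi_U(y)$.
\end{proof}

Both lower bounds use the resisting oracle of Nemirovsky and Yudin~\cite{NY} (see also~\cite{CDHS}). Fix a method, an integer $n\ge K+1$, and $N=n+3K+1$. Before answering round $k$, choose a unit vector $e_k$ orthogonal to $e_1,\dots,e_{k-1}$ and to all points selected in rounds $1,\dots,k$. After the method stops, choose orthonormal $e_{K+1},\dots,e_n$ orthogonal to $e_1,\dots,e_K$, to all selected points, and to $\hat x$. Thus the points of round $k$ are orthogonal to $e_k,\dots,e_n$.

Both bounds also use the same learning problem. Put
\begin{align}\label{eq:eta}
\eta_k\triangleq R_\theta\sqrt{1-\rho_g^2}\,\rho_g^{k-1},\qquad q_g\triangleq\mu_g/L_g.
\end{align}
Let $g$ be $L_g$ times the chain function with parameter $q_g$ and data $I=\{1,\dots,n\}$, $\xi_k=\eta_k$, $a_k=q_g\eta_k$ and $\gamma_k=\sqrt{q_g}\,\eta_k$, as in~\cite[Corollary~3]{DT}. For $i<n$ both sides of~\eqref{eq:chain} equal $\sqrt{q_g}\rho_g^2\eta_i^2$, and for $i=n$ the left side is zero. By Lemma~\ref{lem:chain}, $\theta^*=\sum_{k\le n}\eta_ke_k$, which has norm at most $R_\theta$. Moreover, the query to $g$ in round $k$ can be answered as soon as $e_k$ is chosen.

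\begin{theorem}[{\bf Minimax error under uniform coupling}]\label{thm:un}
Let $\Gamma\triangleq GR_\theta/\sqrt{\mu_fL_f}$ and $\Sigma_K\triangleq\sum_{i=0}^{K-1}\rho_f^i\rho_g^{K-1-i}$. If $GR_\theta\le\mu_fR_x$, then for all $K\ge1$,
\[
\tfrac14R_x\rho_f^K+\tfrac18\Gamma\Sigma_{K+1}\ \le\ \Eun_K\ \le\ 2R_x\rho_f^K+4\Gamma\Sigma_K.
\]
Algorithm~\ref{alg:joint} satisfies the upper bound for every $G$. Consequently, for every $G>0$, we have $\Eun_K\asymp K\rho_f^K$ if $\alpha=1$, and $\Eun_K\asymp\max(\rho_f,\rho_g)^K$ otherwise.
\end{theorem}
\begin{proof}
For the upper bound, apply Lemma~\ref{lem:item} to $h=f(\cdot,\theta^*)$. By~\eqref{eq:learn}, $\|r_k\|\le2GR_\theta\rho_g^{k-1}$.

For the lower bound, let $w_k=G\eta_k/(2L_f)$ and
\[
\xi_1=\frac{R_x}2\sqrt{1-\rho^2}+\frac{w_1}s,\qquad \xi_{k+1}=\rho\xi_k+\frac{1+s}{2s}w_{k+1}.
\]
Since $w_k$ decreases and $\rho+(1+s)/2\ge1$, induction gives $\xi_k\ge w_k/s$. Take $I=\{1,\dots,n\}$, $a_k=q\xi_k-w_k$ and $\gamma_k=s\xi_k-w_k$. Then $\gamma_k\ge\max(a_k,0)$ and $c_k=\xi_k-w_k$. The right side of~\eqref{eq:chain} for $i=k$ equals $s\rho^2\xi_k^2$. The left side is zero for $k=n$. For $k<n$, the arithmetic--geometric mean inequality bounds it by
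\[
s\Big(\xi_{k+1}-\frac{w_{k+1}}s\Big)(\xi_{k+1}-w_{k+1})\le s\Big(\xi_{k+1}-\frac{1+s}{2s}w_{k+1}\Big)^2=s\rho^2\xi_k^2.
\]
Let $h$ be the resulting chain function, and set
\[
f(x,\theta)=L_fh(x)-\tfrac G2\,\theta^Tx.
\]
By Lemma~\ref{lem:chain}(b), each round can be answered when it is played. Assumption~\ref{as:un} holds, and Lemma~\ref{lem:chain}(a) gives $\nabla_xf(\xi,\theta^*)=0$. Thus $x^*=\xi$.

Unrolling the recursion, we find
\[
\frac1{2s}\sum_{i=0}^{k-1}\rho^iw_{k-i}\ \le\ \xi_k-\frac{R_x}2\sqrt{1-\rho^2}\,\rho^{k-1}\ \le\ \frac1s\sum_{i=0}^{k-1}\rho^iw_{k-i}.
\]
The sequence $(w_k)$ has $\ell^2$ norm $GR_\theta/(2L_f)$. By Young's convolution inequality, $\|\xi\|\le R_x/2+GR_\theta/(2\mu_f)\le R_x$, so Assumption~\ref{as:basic} holds. For $j\ge1$, the left inequality shows that $\xi_{K+j}$ is at least both $\frac{R_x}2\sqrt{1-\rho^2}\rho^{K+j-1}$ and $w_j\Sigma_{K+1}/(2s)$. Since $\|\hat x-x^*\|^2\ge\sum_{K<k\le n}\xi_k^2$ and $n$ is arbitrary,
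\[
\Eun_K\ge\max\left(\tfrac12R_x\rho_f^K,\ \tfrac14\Gamma\Sigma_{K+1}\right).
\]
This proves the lower bound. The last statement follows because $\Eun_K$ is nondecreasing in $G$.
\end{proof}

\noindent{\bf Remark:} We have $\Sigma_{K+1}\ge\max(\rho_f,\rho_g)\Sigma_K$. The two bounds therefore agree up to an absolute constant as soon as one of the condition numbers is at least $4$.

\section{Misspecified problems with pointwise coupling}\label{sec:pt}
The proof of Lemma~\ref{lem:item} compares gradients of one function at consecutive points. Under Assumption~\ref{as:pt}, two nearby parameters give functions with nearby minimizers, but the functions may be unrelated elsewhere, and this comparison is lost. A natural response is to restart whenever the parameter is refreshed. Each restart costs a factor of up to $C$, whereas postponing it leaves a stale parameter in place. We balance these costs in Section~\ref{sec:restart}, and we show in Section~\ref{sec:lower} that no method does better.

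\subsection{A restarted scheme}\label{sec:restart}
\begin{algorithm}[{\bf A restarted joint scheme}]\label{alg:restart}
Let integers $0=T_0<T_1<\cdots$ be given. Alongside the learning process, run ITEM on $f(\cdot,\hat\theta_{T_j})$ during rounds $T_j+1,\dots,T_{j+1}$. Start the first block at the origin, and start each later block afresh at the last $z$-iterate of the preceding block. After round $K$, return the current $z$-iterate.
\end{algorithm}

Put $\beta\triangleq\ln C/\ln(1/\rho_f)$, so that $C=\rho_f^{-\beta}$. We use the following schedules, none of which depends on $K$:
\begin{align}\label{eq:schedule}
T_{j+1}=\begin{cases}
T_j+\lfloor\beta/(1-\alpha)\rfloor+1,&\alpha<1,\\
T_j+\lceil(j+1)\beta\rceil,&\alpha=1,\\
\lfloor\alpha T_j\rfloor+1,&\alpha>1.
\end{cases}
\end{align}

\begin{proposition}[{\bf Rate analysis with restarts}]\label{prop:upper}
Under Assumptions~\ref{as:basic} and~\ref{as:pt}, Algorithm~\ref{alg:restart} with schedule~\eqref{eq:schedule} has error $\mathcal O(\rho_g^K)$ if $\alpha<1$, error $\mathcal O(\sqrt Ke^{\lambda\sqrt K}\rho_f^K)$ if $\alpha=1$, and error $\mathcal O(K^{\ln C/\ln\alpha}\rho_f^K)$ if $\alpha>1$.
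\end{proposition}
\begin{proof}
By strong convexity and~\eqref{eq:learn}, the distance from $x^*$ to the minimizer of $f(\cdot,\hat\theta_{T_j})$ is at most
\[
\frac{\|\nabla_xf(x^*,\hat\theta_{T_j})\|}{\mu_f}\le\delta_j\triangleq\frac{2GR_\theta}{\mu_f}\rho^{\alpha T_j}.
\]
Suppose that block $j$ starts at distance $\Delta$ from $x^*$. By Lemma~\ref{lem:item}, after $i$ steps the distance is at most $(\Delta+\delta_j)/D_i+\delta_j\le C\rho^i\Delta+2\delta_j$. Define $J$ by $T_{J-1}<K\le T_J$. Iterating over the blocks gives
\begin{align}\label{eq:blocks}
\|\hat x-x^*\|\le C^J\rho^K\Big(R_x+\frac{4GR_\theta}{\mu_f}\sum_{j=0}^{J-1}C^{-j-1}\rho^{\alpha T_j-T_{j+1}}\Big).
\end{align}

(i) Let $\alpha<1$. Then $T_j=jT_1$, and the sum in~\eqref{eq:blocks} is geometric with ratio $\rho^{-(1-\alpha)T_1}/C>1$. The error is therefore $\mathcal O(\rho^{K-(1-\alpha)JT_1})$. This is $\mathcal O(\rho_g^K)$ because $JT_1<K+T_1$.

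(ii) Let $\alpha=1$. Each term of the sum is at most $1/\rho$, so the error is $\mathcal O(JC^J\rho^K)$. From $K>T_{J-1}\ge\beta(J-1)^2/2$ we get $J\le1+\sqrt{2K/\beta}$, and hence $C^J\le Ce^{\lambda\sqrt K}$.

(iii) Let $\alpha>1$. The $j$th term is at most $C^{-j-1}/\rho$, so the sum is bounded. Since $T_j\ge\alpha^{j-1}$ for $j\ge1$, we have $J\le2+\ln K/\ln\alpha$. Hence $C^J\le C^2K^{\ln C/\ln\alpha}$.
\end{proof}

\subsection{Lower bounds for all joint methods}\label{sec:lower}
A general method may try many parameters, return to old ones, and decide adaptively when to switch. The fixed-horizon bound of~\cite{DT} therefore cannot be applied block by block. We proceed in three steps. Lemma~\ref{lem:warm} puts the extremal sequence behind~\cite[Corollary~4]{DT} into a form that needs no horizon. Lemma~\ref{lem:game} interleaves copies of this sequence, one for each level of accuracy of the queried parameters. Proposition~\ref{prop:lower} then assembles the resulting chain functions into one objective.

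\begin{lemma}[{\bf A start-up sequence}]\label{lem:warm}
There are positive numbers $\bar\xi_l$ and $\bar\gamma_l\in(q\bar\xi_l,\bar\xi_l)$, $l\ge1$, with $\sum_l\bar\xi_l^2=1$, such that the quantities
\[
E_l\triangleq\sum_{i>l}\bar\xi_i^2,\qquad P_0\triangleq\infty,\qquad P_l\triangleq\frac{(\bar\gamma_l-q\bar\xi_l)(\bar\xi_l-\bar\gamma_l)}q\quad(l\ge1)
\]
satisfy, for all $l\ge0$,
\[
\text{(a)}\ \ \bar\gamma_{l+1}\bar\xi_{l+1}\le qP_l,\qquad
\text{(b)}\ \ E_l\le C^2\rho^{2l}\le P_l,\qquad
\text{(c)}\ \ E_{l+1}\ge\rho^2E_l.
\]
\end{lemma}
\begin{proof}
For $l\ge0$, let $\nu_{l+1}=q+sD_l/B_{l+1}=1-M_l/B_{l+1}\in(q,1)$. Start from any $\bar\xi_1>0$, and for $l\ge1$ define $\bar\gamma_l=\nu_l\bar\xi_l$ and $\bar\xi_{l+1}^2=qP_l/\nu_{l+1}$. This gives (a). For $l\ge1$ and $\nu=\nu_{l+1}$,
\[
\frac{P_{l+1}}{P_l}=\frac{(\nu-q)(1-\nu)}\nu=1+q-\nu-\frac q\nu\le\min\Big(\rho^2,\ 1-\frac q\nu\Big).
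\]
In particular $\bar\xi_{l+1}^2\le P_l-P_{l+1}$, so $E_l\le P_l<\infty$. Rescale the sequence so that $E_0=1$.

For $k\ge0$, $l\ge1$ and $\nu=\nu_{l+1}$, partial fractions and the Cauchy--Schwarz inequality give
\begin{align}\label{eq:dp}
\frac{B_k^2P_l+\bar\xi_{l+1}^2}{P_{l+1}}=\frac{B_k^2\nu+q}{(\nu-q)(1-\nu)}
=\frac1{1-q}\Big(\frac{qD_k^2}{\nu-q}+\frac{M_k^2}{1-\nu}\Big)\ge\frac{(sD_k+M_k)^2}{(1-q)^2}=B_{k+1}^2.
\end{align}
By the choice of $\nu_{l+1}$, equality holds when $k=l$. Also $B_1^2P_1=\bar\xi_1^2$, because $\nu_1-q=1-\nu_1=s/B_1$. Induction yields $B_l^2P_l=1-E_l$ for $l\ge1$.

By Lemma~\ref{lem:C}, the nonincreasing sequence $\rho^{-2l}P_l$ therefore tends to $C^2$. Furthermore, $D_l^2E_l\le E_l+B_l^2P_l=1$, so $E_l\le C^2\rho^{2l}$. This proves (b) for $l\ge1$, and the case $l=0$ is immediate.

For (c), inequality~\eqref{eq:dp} gives $B_k^2P_{k+1}+\bar\xi_{k+2}^2\ge B_{k+1}^2P_{k+2}$. Summing over $k\ge l$, we obtain
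\[
B_l^2P_{l+1}+E_{l+1}\ge\lim_{k\to\infty}B_k^2P_{k+1}=\rho^2.
\]
For $l=0$ this is (c). For $l\ge1$, combine it with $B_l^2P_{l+1}\le\rho^2B_l^2P_l=\rho^2(1-E_l)$.
\end{proof}

Fix $\varepsilon>0$ and an increasing function $\Phi:[0,\infty)\to(0,\infty)$, which is the loss factor we aim to force. Each parameter will receive a \emph{label} $\tau\ge0$, roughly the number of rounds needed to learn $\theta^*$ to the accuracy of that parameter. Define
\begin{align}\label{eq:omega}
b_k\triangleq\varepsilon\Phi(k)\rho^k\quad(k\ge0),\qquad
\omega_k(\tau)\triangleq\min\Big(1,\frac{C^2\Phi(\tau)^2}{\Phi(k-1)^2}\Big)\quad(k\ge1).
\end{align}
The number $b_k$ is the error to be maintained after round $k$. The weight $\omega_k(\tau)$ controls how closely the function with label $\tau$ follows the $k$th coordinate of $x^*$. It equals one until the start-up factor $C$ has been used up, and it decreases afterwards.

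\begin{lemma}[{\bf Interleaving}]\label{lem:game}
Suppose that labels $\tau_k\in[0,k-1]$, $k=1,\dots,K$, are presented one at a time. There is a rule that selects $\xi_k>0$ and $\hat\gamma_k\in(q\xi_k,\xi_k)$ from $\tau_1,\dots,\tau_k$ such that, with $\xi_{K+1}\triangleq b_K$, the following hold.
\begin{enumerate}
\item[(a)] We have $\xi_k\le Cb_{k-1}$ for $1\le k\le K+1$.
\item[(b)] For every presented label $\tau$, the hypotheses of Lemma~\ref{lem:chain} hold for the data
\[
n=K+1,\qquad I=\{k\le K:\tau_k=\tau\},\qquad a_l=q\omega_l(\tau)\xi_l,\qquad \gamma_i=\omega_i(\tau)\hat\gamma_i.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: budgets.} For each label $\tau$, put $W_0(\tau)=\infty$, and for $1\le k\le K$ put
\[
Y_k(\tau)=\begin{cases}(\hat\gamma_k-q\xi_k)(\xi_k-\hat\gamma_k)/q,&\tau=\tau_k,\\ W_{k-1}(\tau)-\xi_k^2,&\tau\ne\tau_k,\end{cases}
\qquad W_k(\tau)=\frac{\omega_k(\tau)}{\omega_{k+1}(\tau)}Y_k(\tau).
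\]
We claim that (b) holds provided that
\begin{align}\label{eq:budget}
\hat\gamma_k\xi_k\le qW_{k-1}(\tau_k)\quad\text{for }k\le K,\qquad \xi_{K+1}^2\le W_K(\tau)\quad\text{for all }\tau.
\end{align}
Fix $\tau$ and omit it from the notation. We have $\gamma_i\ge a_i\ge0$ and $0<c_l\le\xi_l$. Let $i<j$ be consecutive in $I\cup\{K+2\}$, and let $j'=\min(j,K+1)$. The recursion gives
\[
\omega_{j'}W_{j'-1}=\omega_iY_i-\sum_{i<l<j'}\omega_l\xi_l^2.
\]
By~\eqref{eq:budget}, the left side of~\eqref{eq:chain} is at most $q\sum_{i<l<j'}\omega_l\xi_l^2+q\omega_{j'}W_{j'-1}=q\omega_iY_i$. The right side equals
\[
\omega_i(\hat\gamma_i-q\xi_i)\big((1-q)\xi_i-\omega_i(\hat\gamma_i-q\xi_i)\big),
\]
which is at least $q\omega_iY_i$ because $\omega_i\le1$. This proves the claim.

\smallskip
\emph{Step 2: the rule.} We maintain a common floor $Q_k$ under all budgets, starting from $Q_0=b_0^2$. Each label presented so far also carries a scale $\sigma>0$ and a counter $l$. A label first presented in round $k$ enters that round with $(\sigma,l)=(b_{k-1},0)$.

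In round $k$, write $Q=Q_{k-1}$, and let $(\sigma,l)$ be the pair of $\tau_k$. Choose
\[
(\xi_k,\hat\gamma_k)=\begin{cases}
\sigma\,(\bar\xi_{l+1},\bar\gamma_{l+1}),&\text{if }\sigma^2P_{l+1}\ge\rho^2Q\quad\text{(Case A)},\\
\sqrt{sQ}\,(1,s),&\text{otherwise\quad(Case B)}.
\end{cases}
\]
Set $Q'=\max(\rho^2Q,\sigma^2E_{l+1})$ and $Q_k=\max(Q',b_k^2)$. Increase the counter of $\tau_k$ by one, and multiply the scale of every other label by $\rho$.

\smallskip
\emph{Step 3: invariants.} We prove by induction that $b_k^2\le Q_k\le C^2b_k^2$, and that after round $k$ each presented label $\tau$, with its current pair $(\sigma,l)$, satisfies
\begin{align}\label{eq:inv}
\varepsilon\Phi(\tau)\rho^k\le\sigma\rho^l\le b_k,\qquad Q_k\ge\sigma^2E_l,\qquad W_k(\tau)\ge\max(Q_k,\sigma^2P_l).
\end{align}
A label entering in round $k$ satisfies~\eqref{eq:inv} at time $k-1$, because $\tau_k\le k-1$, $E_0=1$, and its budget is infinite. In round $k$, the product $\sigma\rho^l$ of every label is multiplied by $\rho$. Since $\rho b_{k-1}\le b_k$, the first part of~\eqref{eq:inv} persists. Together with Lemma~\ref{lem:warm}(b), it gives $Q_k\le C^2b_k^2$.

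Consider first the label $\tau_k$, with pair $(\sigma,l)$ before the update. In Case A we have $\hat\gamma_k\xi_k\le q\sigma^2P_l$, and in Case B we have $\hat\gamma_k\xi_k=qQ$. Hence the first condition in~\eqref{eq:budget} holds. Direct substitution shows that, in both cases,
\[
Y_k(\tau_k)=\max(\rho^2Q,\sigma^2P_{l+1})\ge Q'.
\]
We also have
\begin{align}\label{eq:spend}
\xi_k^2\le(1-\rho^2)Q\qquad\text{and}\qquad Q-\xi_k^2\ge Q'.
\end{align}
In Case A, this follows from $\xi_k^2=\sigma^2(E_l-E_{l+1})$, Lemma~\ref{lem:warm}(c), and $Q\ge\sigma^2E_l$. In Case B, it follows from $s\le1-\rho^2$ and $Q'=\rho^2Q$.

Next consider any other presented label $\tau$, with pair $(\tilde\sigma,\tilde l)$ before the update. Since $W_{k-1}(\tau)\ge Q$, the bounds~\eqref{eq:spend} give
\[
Y_k(\tau)\ge Q'\qquad\text{and}\qquad Y_k(\tau)\ge\rho^2W_{k-1}(\tau)\ge(\rho\tilde\sigma)^2P_{\tilde l}.
\]
Moreover, $Q'\ge\rho^2Q\ge(\rho\tilde\sigma)^2E_{\tilde l}$.

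Thus every presented label, with its \emph{updated} pair $(\sigma,l)$, satisfies $Y_k(\tau)\ge\max(Q',\sigma^2P_l)$ and $Q'\ge\sigma^2E_l$. Since $W_k(\tau)\ge Y_k(\tau)$, it remains to prove that $W_k(\tau)\ge b_k^2$. We have $Q'\ge\rho^2b_{k-1}^2$, and Lemma~\ref{lem:warm}(b) gives $\sigma^2P_l\ge C^2\varepsilon^2\Phi(\tau)^2\rho^{2k}$. Therefore
\[
Y_k(\tau)\ge\varepsilon^2\rho^{2k}\max\big(\Phi(k-1),C\Phi(\tau)\big)^2=\frac{\varepsilon^2\rho^{2k}C^2\Phi(\tau)^2}{\omega_k(\tau)},
\]
and so $W_k(\tau)\ge\varepsilon^2\rho^{2k}C^2\Phi(\tau)^2/\omega_{k+1}(\tau)\ge b_k^2$. This closes the induction.

Finally, $\xi_{K+1}^2=b_K^2\le W_K(\tau)$, which completes~\eqref{eq:budget} and proves (b). Part (a) follows from $\xi_k^2\le Q_{k-1}\le C^2b_{k-1}^2$.
\end{proof}

Lemma~\ref{lem:game} holds for every increasing $\Phi$. It is Assumption~\ref{as:pt} that limits the growth of $\Phi$, through condition~\eqref{eq:Phi} below.

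\begin{proposition}[{\bf A lower bound criterion}]\label{prop:lower}
Let $\Phi:[0,\infty)\to(0,\infty)$ be continuously differentiable, with $\Phi'>0$ and $\sum_k\Phi(k)^2\rho_f^{2k}<\infty$. Suppose that, for some constant $\Lambda$,
\begin{align}\label{eq:Phi}
\Phi'(\tau)\,\rho_f^u\le\Lambda\rho_g^\tau\qquad\text{whenever }\tau,u\ge0\text{ and }\Phi(u)\ge C\Phi(\tau).
\end{align}
Then there is an $\varepsilon>0$ such that $\Ept_K\ge\varepsilon\Phi(K)\rho_f^K$ for all $K\ge1$.
\end{proposition}
\begin{proof}
Fix $K$ and a method. We use the vectors $e_k$ and the function $g$ of Section~\ref{sec:chain}, with $n=K+1$.

\emph{Labels.} Define $t(\theta)\in[0,K]$ by requiring $\eta_1\rho_g^{t(\theta)}$ to be the point of $[\eta_1\rho_g^K,\eta_1]$ nearest to $\|\theta-\theta^*\|$. Then
\begin{align}\label{eq:label}
|\rho_g^{t(\theta)}-\rho_g^{t(\theta')}|\le\|\theta-\theta'\|/\eta_1.
\end{align}
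Put $\tau_k=t(\theta_k)$. Since $\theta_k$ is orthogonal to $e_k,\dots,e_n$,
\[
\|\theta_k-\theta^*\|^2=\Big\|\theta_k-\sum_{l<k}\eta_le_l\Big\|^2+\sum_{l=k}^n\eta_l^2\ge\eta_k^2.
\]
Hence $\tau_k$ can be computed in round $k$, and $\tau_k\le k-1$ by~\eqref{eq:eta}.

\emph{Answers.} Present the labels $\tau_k$ to the rule of Lemma~\ref{lem:game}. For each presented label $\tau$, let $h_\tau$ be the chain function with the data in part (b) of that lemma. In round $k$, return $L_fh_{\tau_k}(x_k)$ and $L_f\nabla h_{\tau_k}(x_k)$. By Lemma~\ref{lem:chain}(b), these answers do not depend on any later choice.

\emph{The objective.} After the run, let $\mathcal T$ be the finite set of presented labels, and put
\[
\xi=\sum_{k=1}^{K+1}\xi_ke_k,\qquad a(\tau)=q\sum_{k=1}^{K+1}\omega_k(\tau)\xi_ke_k\qquad(0\le\tau\le K).
\]
For $\tau\in\mathcal T$, choose Lipschitz functions $\chi_\tau:\R\to[0,1]$ with $\chi_\tau(\tau)=1$ and pairwise disjoint supports. Define
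\[
\frac{f(x,\theta)}{L_f}=\frac q2\|x\|^2-a(t(\theta))^Tx+\sum_{\tau\in\mathcal T}\chi_\tau(t(\theta))\Big[h_\tau(x)-\frac q2\|x\|^2+a(\tau)^Tx\Big].
\]
Then $f(\cdot,\theta_k)=L_fh_{\tau_k}$, so $f$ agrees with all the answers given. By Lemma~\ref{lem:chain}(a), each bracket is convex, and its gradient is $(1-q)$-Lipschitz and vanishes at $\xi$. For any given $\theta$, at most one bracket has a nonzero weight. Therefore $f(\cdot,\theta)\in\F_{\mu_f,L_f}$ and
\begin{align}\label{eq:gradstar}
\nabla_xf(\xi,\theta)=L_f\big(q\xi-a(t(\theta))\big).
\end{align}
We have $t(\theta^*)=K$, and $\omega_k(K)=1$ for $k\le K+1$. Hence~\eqref{eq:gradstar} vanishes at $\theta^*$, which means that $x^*=\xi$. Since $\hat x$ is orthogonal to $e_{K+1}$,
\[
\|\hat x-x^*\|\ge\xi_{K+1}=\varepsilon\Phi(K)\rho^K.
\]

\emph{The choice of $\varepsilon$.} By Lemma~\ref{lem:game}(a), $\|x^*\|^2\le C^2\varepsilon^2\sum_{k\ge0}\Phi(k)^2\rho^{2k}$. It remains to bound the Lipschitz constant of~\eqref{eq:gradstar}. Each $\omega_k$ is continuous and piecewise continuously differentiable, and its derivative vanishes where $\Phi(k-1)<C\Phi(\tau)$. Where $\Phi(k-1)>C\Phi(\tau)$, Lemma~\ref{lem:game}(a) gives
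\[
|\omega_k'(\tau)|\,\xi_k\le\frac{2C^2\Phi(\tau)\Phi'(\tau)}{\Phi(k-1)^2}\,C\varepsilon\Phi(k-1)\rho^{k-1}\le2C^2\varepsilon\,\Phi'(\tau)\rho^{k-1}.
\]
Sum this geometric bound over all such $k$, and apply~\eqref{eq:Phi} with $u=k-1$ for the smallest of them. We obtain $\|a'(\tau)\|\le2sC^2\varepsilon\Lambda\rho_g^\tau$ for all but finitely many $\tau$. Integrating and using~\eqref{eq:label}, we find that~\eqref{eq:gradstar} is Lipschitz in $\theta$ with constant
\[
\frac{2sC^2\Lambda L_f}{\eta_1\ln(1/\rho_g)}\,\varepsilon.
\]
Thus Assumptions~\ref{as:basic} and~\ref{as:pt} hold for a sufficiently small $\varepsilon$ that depends on neither $K$ nor the method.
\end{proof}

We can now prove the main result.

\begin{theorem}[{\bf Minimax error under pointwise coupling}]\label{thm:pt}
With the constants of~\eqref{eq:constants} and Lemma~\ref{lem:C},
\[
\Ept_K\asymp\begin{cases}
\rho_g^K,&\alpha<1,\\[2pt]
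\sqrt K\,e^{\lambda\sqrt K}\,\rho_f^K,&\alpha=1,\\[2pt]
K^{\ln C/\ln\alpha}\,\rho_f^K,&\alpha>1.
\end{cases}
\]
In each case, Algorithm~\ref{alg:restart} with schedule~\eqref{eq:schedule} attains this order for all $K$ simultaneously.
\end{theorem}
\begin{proof}
The upper bounds are Proposition~\ref{prop:upper}. For $\alpha<1$, the lower bound follows from $\Ept_K\ge\Eun_K$ and Theorem~\ref{thm:un}. In the other two cases we apply Proposition~\ref{prop:lower}. Both choices of $\Phi$ below have positive derivative and subexponential growth, so only~\eqref{eq:Phi} needs checking. Write $v=\sqrt{\tau+1}$ and $w=\sqrt{u+1}$.

(i) For $\alpha=1$, take $\Phi(\tau)=ve^{\lambda v}$. Then $\Phi'(\tau)\le\frac12(1+\lambda)e^{\lambda v}$. If $\Phi(u)\ge C\Phi(\tau)$, then $w>v$ and
\[
\ln C\le\lambda(w-v)+\ln(w/v)\le(\lambda+1/v)(w-v).
\]
Since $u-\tau\ge2v(w-v)$ and $\lambda^2=2\ln C\ln(1/\rho_f)$, it follows that
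\[
(u-\tau)\ln(1/\rho_f)\ge\frac{\lambda^2v}{\lambda+1/v}\ge\lambda v-1.
\]
Hence $\Phi'(\tau)\rho_f^{u-\tau}\le e(1+\lambda)/2$. This is~\eqref{eq:Phi}, because $\rho_g=\rho_f$.

(ii) For $\alpha>1$, let $\zeta=\ln C/\ln\alpha$ and take $\Phi(\tau)=(1+v)^{2\zeta}$. The inequality $\Phi(u)\ge C\Phi(\tau)$ says that $w\ge\sqrt\alpha\,v+\sqrt\alpha-1$. Squaring gives $u\ge\alpha\tau+2(\alpha-\sqrt\alpha)v$. Therefore
\[
\Phi'(\tau)\rho_f^u\le\zeta(1+v)^{2\zeta}\rho_f^{2(\alpha-\sqrt\alpha)v}\,\rho_g^\tau,
\]
and the coefficient of $\rho_g^\tau$ is bounded on $v\ge1$.

Finally, $\Phi(K)\asymp\sqrt Ke^{\lambda\sqrt K}$ in (i), and $\Phi(K)\asymp K^\zeta$ in (ii).
\end{proof}

\noindent{\bf Remark (size of the loss):} The exponent $\ln C/\ln\alpha$ is positive for every $\alpha>1$, and it tends to infinity as $\alpha\downarrow1$. As an example, let the condition number of $f$ be large and four times that of $g$. Then $\alpha\approx2$ and $C\approx2$. Learning is twice as fast as optimization, and yet it costs a factor $K^\zeta$ with $\zeta\approx1$.

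\medskip
\noindent{\bf Remark (regularity of the hard instances):} The instances in Proposition~\ref{prop:lower} have dimension $4K+2$. The brackets in the definition of $f$ have bounded gradients, so $\nabla_xf$ is jointly Lipschitz in $(x,\theta)$, with a constant that depends on the instance. Merely requiring a finite uniform Lipschitz constant therefore does not improve Theorem~\ref{thm:pt}. The better rates of Theorem~\ref{thm:un} come from a common bound on that constant.

\medskip
\noindent{\bf Remark (constraints):} Theorem~\ref{thm:pt} also holds for the larger class in which $x$ and $\theta$ are restricted to closed convex sets containing the origin, with projections available and both functions defined on all of $\R^N$. The lower bounds are the special case of no constraints. For the upper bounds, replace ITEM by Prox-ITEM. With one gradient and one projection per step, it produces feasible points satisfying $\|z_k-z^*\|\le\|z_0-z^*\|/D_k$, where $z^*$ is the constrained minimizer~\cite[Theorem~2.1]{UTDT}. Adding the optimality conditions for $\theta$ and $\theta^*$ shows that the constrained minimizer of $f(\cdot,\theta)$ lies within $G\|\theta-\theta^*\|/\mu_f$ of $x^*$. The proof of Proposition~\ref{prop:upper} uses only these two facts.

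\section{Concluding remarks}
We have determined the cost of learning a parameter while optimizing, for smooth strongly convex problems. The optimal exponential rate is always that of the slower problem, but the factor in front of it depends on how the two problems are coupled. Under uniform coupling, the latest parameter should be used in every round, and an unbounded factor, of order $K$, appears only when the rates coincide. Under pointwise coupling, restarting on a fixed schedule is optimal. The constant $C$, which is only a prefactor for a single problem, then enters the exponent of the loss.

Several questions remain. Our lower bounds concern deterministic methods, and the adversary of Lemma~\ref{lem:game} reacts to the queries, so we do not know whether randomization helps under pointwise coupling. The oracle does not return $\nabla_\theta f$, which could carry information about $\theta^*$. Finally, we have not optimized the constants in Theorem~\ref{thm:pt} over the condition numbers. Doing so would describe how the three regimes merge as $\alpha\to1$ with $K$ growing.

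\end{document}
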